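# Learning Latent Dependency Models for All Tree Topologies without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable dependency model shares its parameters across nodes, so one training run gives a distribution over words for every tree topology. Spectral methods justify this transfer under invertibility conditions. We determine its cost when those conditions are dropped, for a learner that may choose the shapes of its training trees. The goal is small total variation error on every tree with at most $m$ words. Let the number of states, the vocabulary size and the inverse accuracy be polynomial in $m$.

If the training shapes are fixed in advance and transitions do not depend on direction, then $m^{\Theta(\log m)}$ training words are necessary and sufficient in the worst case. With left and right transitions that share a stationary distribution, the cost is $2^{\Theta(m)}$. In both settings, choosing the shapes in rounds reduces the number of words to a polynomial. For stationary models with $k$ states, we give a polynomial time learner that maintains a $k$-state model and, given any tree, either certifies its accuracy on that tree or asks for more data. It asks at most $k-1$ times.

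## 1 Introduction

Almost every sentence that a parser meets has a tree that was absent from its training data. Dhillon et al. (2012) handle this by tying the parameters of a latent tree model across nodes. Building on the spectral methods of Hsu et al. (2008) and Foster et al. (2012), they estimate the model from triples of words and then score trees of any shape. This separates their method from that of Parikh et al. (2011), which is trained for one topology. Luque et al. (2012) and Cohen et al. (2012) give spectral methods for related grammars.

These guarantees require certain moment matrices to be well conditioned. The requirement fails, for example, when two hidden states look alike locally and differ only in what happens far below them. It is then unclear whether tying the parameters is enough to carry knowledge from one topology to another.

In this paper we answer that question. We let the learner specify tree shapes and receive words sampled from the model on them. A lower bound in this setting applies to every treebank whose shapes are independent of the model. The table gives the worst-case number of training words when the number of states $k$, the vocabulary size $n$ and $1/\epsilon$ are polynomial in $m$. No rank, separation or mixing condition is imposed.

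| Target | Training shapes | One direction | Two directions, stationary |
|---|---|---|---|
| One given tree | fixed in advance | polynomial | polynomial |
| All trees with $\le m$ words | fixed in advance | $m^{\Theta(\log m)}$ | $2^{\Theta(m)}$ |
| All trees with $\le m$ words | chosen in rounds | polynomial | polynomial |

The quasi-polynomial entry is a case of a finer result. On trees of Strahler number at most $r$, a measure of nested branching, the cost is $m^{\Theta(r)}$ for $3\le r\le\log_2(m+1)$. The lower bounds hold with unlimited computation. In the first two rows, the algorithms run in time polynomial in the amount of data. In the last row, certifying any one tree takes polynomial time, while our method for certifying all trees at once is exhaustive search.

Without a rank condition, learning HMMs from ordinary samples is as hard as learning noisy parities (Mossel and Roch, 2005). Kakade et al. (2023) and Liu and Moitra (2024) get around this for sequences by querying continuations of chosen prefixes. Our learner never chooses a word. It uses the fact that the dependents of a head are independent given its hidden state. Like Liu and Moitra, we use relative entropy to keep errors from compounding.

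Copying a hidden state in order to test it goes back to Larsen and Skou (1991). The closest recent work is that of Azarmehr et al. (2026), who identify the initial state of a *known* chain by rewinding it, with an exponent that grows with the number of states. Here the chain is unknown and the exponents are independent of $k$. We borrow their use of connected components to measure progress. Our adaptive learner follows the counterexample pattern of Angluin (1987), and its guarantee is of the "knows what it knows" type (Li et al., 2008).

Trees containing all small trees have quasi-polynomial size (Chung et al., 1981), and Daviaud et al. (2020) relate universal trees to the Strahler number. We show that learning is governed by this combinatorial obstruction. The hard models use secret sharing along a formula (Benaloh and Leichter, 1988).

Section 2 defines the problem. Section 3 gives the algorithms and Section 4 the lower bounds. The proofs of three lemmas are in the appendix.

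## 2 Latent variable models for dependency trees

### 2.1 Notation

A *shape* is a finite rooted tree whose edges carry directions $d\in D$. Either $D=\{L,R\}$, or $|D|=1$, which we call the *direction-free* case. A model with $k$ states and $n$ words has the following parameters:

- A distribution $\rho(x,h)$ for the word and state at the root. Its state marginal is $\pi$.
- For each $d$, a distribution $K_d(x,g\mid h)$ for the word and state of a $d$-child of a node in state $h$.

Children are drawn independently given the state of their parent. We write $p_\tau$ for the law of the words on a shape $\tau$.

The model of Dhillon et al. is the case $\rho(x,h)=\pi(h)O(x\mid h)$ and $K_d(x,g\mid h)=T_d(g\mid h)O(x\mid g)$. Our upper bounds cover the general form, and our lower bounds use only their form. A general model can be put in their form with $nk$ states by storing the word in the state.

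A model is *stationary* if $\sum_{h,x}\pi(h)K_d(x,g\mid h)=\pi(g)$ for all $g$ and $d$. Every node then has state distribution $\pi$, as in the moment formulas of Dhillon et al., which use one $\pi$ for every head.

Let $\tau_v$ be the subtree rooted at a node $v$. A *branch* $d\sigma$ is a root joined by one $d$-edge to a shape $\sigma$. Each edge $e$ of $\tau$, together with everything below it, forms a branch $\tau_e$. To *glue* shapes is to identify their roots.

Let $P_h^\sigma$ be the law of the words at the non-root nodes of $\sigma$, given root state $h$. If $\sigma$ is glued from branches $d_i\sigma_i$, then

$$P_h^\sigma=\bigotimes_i P_h^{d_i\sigma_i},\qquad P_h^{d\sigma}(x,y)=\sum_g K_d(x,g\mid h)\,P_g^\sigma(y).\tag{1}$$

These equations are the usual message passing recursion.

Write $\|P-Q\|$ for total variation distance, and put
$$\operatorname{dist}_\sigma(h,h')=\|P_h^\sigma-P_{h'}^\sigma\|.$$
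A shape $U$ *contains* $\sigma$ if $\sigma$ maps injectively into $U$, root to root, preserving edges and directions. In that case $P_h^\sigma$ is a marginal of $P_h^U$, so $\operatorname{dist}_\sigma\le\operatorname{dist}_U$.

### 2.2 The learning problem

The learner knows $k$, $n$ and $m$. It names shapes and receives an independent sample of the words on each. Its cost is the total number of words. It uses a *fixed treebank* if it chooses all shapes, possibly at random, before seeing any word. Its output is *$\epsilon$-accurate on $\tau$* if $\|\hat p_\tau-p_\tau\|\le\epsilon$. Running time counts arithmetic operations.

The *Strahler number* of a leaf is 1. That of any other node is the maximum over its children, plus one if the maximum is attained at least twice. A shape has the Strahler number of its root.

Let $\mathcal T(m)$ be the shapes with at most $m$ nodes, and $\mathcal T(m,r)$ those among them with Strahler number at most $r$. A shape with Strahler number $r$ has at least $2^r-1$ nodes, so $\mathcal T(m)=\mathcal T(m,\lfloor\log_2(m+1)\rfloor)$. Counting ordered trees and their edge labels gives $|\mathcal T(m)|\le 8^m$.

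## 3 Algorithm for learning dependency trees

We first classify hidden states by how they behave on a probe shape $U$. We then count class bigrams to estimate a model. The choice of $U$ determines the topologies on which that model is accurate. Through Section 3.3, the true model is stationary.

### 3.1 Classifying hidden states

A *classifier* reads the non-root words on a shape $V$ and returns a class in $[k]$. We apply it to a node by gluing a copy of $V$ there. Let $C(c\mid h)$ be the probability that a node in state $h$ receives class $c$.

Draw $h\sim\pi$, then $c\sim C(\cdot\mid h)$, and then a fresh state $h'$ from the conditional law of $h$ given $c$. The pairs $(h,c)$ and $(h',c)$ have the same law. Define

$$\Delta(\sigma)=\mathbb E\operatorname{dist}_\sigma(h,h').$$

This measures how well $\sigma$ separates states that the classifier confuses.

**Lemma 3.1.** *For every shape $U$ and $0<a<1$, a fixed treebank of size $\operatorname{poly}(|U|,k,n,1/a)$ yields a classifier whose $\Delta(U)$ has expectation at most $a$ over the training data. The shape $V$ is fixed in advance. Its size, the training time and the classification time are bounded by the same polynomial.*

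### 3.2 Parameters

Given a classifier, define

$$R_h^d(x,c')=\sum_gK_d(x,g\mid h)\,C(c'\mid g).$$

This is the law of the word and class of a $d$-child of a node in state $h$. The quantities we estimate are

$$\bar\rho(x,c)=\sum_h\rho(x,h)C(c\mid h),\qquad \bar K_d(\cdot\mid c)=\mathbb E[R_h^d\mid c].$$

### 3.3 Model estimation algorithm

**Algorithm 1** (Training with probe $U$.)

1. Build the classifier of Lemma 3.1.
2. Form a shape whose root carries a copy of $V$ and has $N$ further children in each direction, each carrying its own copy of $V$. Draw $J$ samples on this shape.
3. For sample $i$, record the root word $x_i$, the root class $c_i$, and the empirical law $\hat R_i^d$ of the (word, class) pairs of the $N$ further $d$-children.
4. Let $\hat\rho$ be the empirical law of $(x_i,c_i)$. Let $\hat K_d(\cdot\mid c)$ be the average of the $\hat R_i^d$ with $c_i=c$, or any distribution if there are none.
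5. Output the $k$-state model $(\hat\rho,\hat K)$.

Let $h_i$ be the hidden root state of sample $i$. The sampling errors are

$$\kappa=\max\Big\{\|\hat\rho-\bar\rho\|,\ \max_d\mathbb E_c\|\hat K_d(\cdot\mid c)-\bar K_d(\cdot\mid c)\|\Big\},$$

$$\omega=\big\|\text{empirical law of }(h_i,c_i)-\text{law of }(h,c)\big\|+\max_d\frac1J\sum_i\|\hat R_i^d-R_{h_i}^d\|.$$

**Lemma 3.2.** *For $0<a,\beta<1$, Algorithm 1 can be run on a fixed treebank, with $\operatorname{poly}(|U|,k,n,1/a,1/\beta)$ words and time, so that $\Delta(U),\kappa,\omega\le a$ with probability at least $1-\beta$.*

We call this event *success at accuracy $a$*.

Let $\hat P_c^\sigma$ be given by (1) for the estimated model. For a law $R$ on (word, class) pairs, put
$$R\hat P^\sigma(x,y)=\sum_{c'}R(x,c')\hat P_{c'}^\sigma(y).$$
Define

$$\Lambda(d\sigma)=\mathbb E\,\big\|R_h^d\hat P^\sigma-\hat P_c^{d\sigma}\big\|.$$

This quantity involves the true model for only one step. It can therefore be estimated for every branch from the data already collected.

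**Lemma 3.3.** *For every shape $\tau$ and every branch $B$,*

$$\|p_\tau-\hat p_\tau\|\le\kappa+\sum_{e\in\tau}\big(\Delta(\tau_e)+\kappa\big),\tag{2}$$

$$\|p_\tau-\hat p_\tau\|\le\kappa+\sum_{e\in\tau}\Lambda(\tau_e),\tag{3}$$

$$\Lambda(B)\le2\sum_{e\in B}\big(\Delta(B_e)+\kappa\big),\tag{4}$$

*where the sums run over edges.*

### 3.4 Sample complexity

Throughout, $m\ge2$ and $0<\epsilon,\delta<1$.

**Theorem 3.4 (Fixed treebanks).** *In each case below, a learner with a fixed treebank outputs a model that, with probability at least $1-\delta$, is $\epsilon$-accurate on all the stated shapes simultaneously. The stated cost bounds both words and time.*

*(a) For any direction-free model and the shapes $\mathcal T(m,r)$, the cost is $m^{O(r)}\operatorname{poly}(k,n,1/\epsilon,1/\delta)$. For $\mathcal T(m)$ the first factor is $m^{O(\log m)}$.*

*(b) For any stationary model and the shapes $\mathcal T(m)$, the cost is $2^{O(m)}\operatorname{poly}(k,n,1/\epsilon,1/\delta)$.*

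*(c) For any stationary or direction-free model and one given shape in $\mathcal T(m)$, the cost is $\operatorname{poly}(m,k,n,1/\epsilon,1/\delta)$.*

*The output has at most $k$ states when the model is assumed stationary, and at most $km$ otherwise.*

*Proof.* First suppose the model is stationary. Run Algorithm 1 at accuracy $a=\epsilon/(2m)$ with $\beta=\delta$. If $U$ contains every branch of some $\tau\in\mathcal T(m)$, then on success $\Delta(\tau_e)\le a$ for all $e$. By (2), the error on $\tau$ is at most $2ma=\epsilon$. It remains to choose $U$.

For (c), glue the branches of the given shape, so that $|U|\le m^2$. For (b), glue all shapes of $\mathcal T(m)$, so that $|U|\le m8^m$.

For (a), let $U_1$ be a path with $m$ nodes. Let $U_r$ be such a path with $m$ copies of $U_{r-1}$ hung below each node. Then $|U_r|=m+m^2|U_{r-1}|\le m^{2r}$. Given a shape in $\mathcal T(m,r)$, walk from the root to a leaf, always taking a child of largest Strahler number. Every subtree hanging off this path has Strahler number below $r$. By induction, $U_r$ contains the shape. Branches of shapes in $\mathcal T(m,r)$ also belong to $\mathcal T(m,r)$, so we take $U=U_r$.

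Now let $M$ be any direction-free model. Define $M^\circ$ by attaching a clock $t\in\{0,\dots,m-1\}$ to every state and every word. A child of a node with clock $t<m-1$ has clock $t+1$ and is drawn as in $M$. A child of a node with clock $m-1$ has clock 0 and is drawn from $\rho$. The root has a uniform clock $t$, and its word and state are distributed as at depth $t$ in $M$. The model $M^\circ$ is stationary, with $km$ states and $nm$ words.

To sample $M^\circ$ on a shape, draw the root clock $t$ and cut the edges where the clock resets. Place the top piece below a path of $t$ edges, and sample every piece from $M$. This costs at most $m$ extra words, and the shapes used do not depend on any observed word.

Learn $M^\circ$ to accuracy $\epsilon/(2m)$. For $\tau\in\mathcal T(m)$, conditioning on root clock 0 and erasing the clocks turns $p^\circ_\tau$ into $p_\tau$. This event is visible in the root word and has probability $1/m$. Conditioning on it therefore multiplies the error by at most $2m$. Applying the same two operations to the learned model gives the required model with $km$ states. □

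The next algorithm builds its probe from the trees on which it is unsure. Put

$$\alpha=\frac{\epsilon}{16m^2},\qquad\theta=\frac{\alpha}{2k},\qquad a=\frac{\alpha\theta}{4}.$$

**Algorithm 2** (Learning with certificates.)

1. Let $U$ be a single node.
2. Run Algorithm 1 on fresh data at accuracy $a$, with $\beta=\delta/(2k)$.
3. Given $\tau\in\mathcal T(m)$, compute for each of its branches $d\sigma$ an estimate $\hat\Lambda(d\sigma)$, to within $a$, of
$$\frac1J\sum_i\big\|\hat R_i^d\hat P^\sigma-\hat P_{c_i}^{d\sigma}\big\|.$$
4. If every estimate is at most $\epsilon/(2m)$, *accept* $\tau$ and return to step 3.
5. Otherwise *reject* $\tau$, glue all its branches to $U$, and return to step 2. Halt at a $k$-th rejection.

**Theorem 3.5 (Adaptive learning).** *Let the true model be stationary with $k$ states. Let the shapes presented to Algorithm 2 be any sequence from $\mathcal T(m)$, possibly depending on its earlier answers. With probability at least $1-\delta$:*

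*(a) whenever it accepts $\tau$, its current $k$-state model is $\epsilon$-accurate on $\tau$;*

*(b) it rejects at most $k-1$ times.*

*The total number of training words, and the time per presented shape, are $\operatorname{poly}(m,k,n,1/\epsilon,1/\delta)$.*

*Proof.* There are at most $k$ training runs, and always $|U|\le km^2$. Lemma 3.2 bounds their cost, and they all succeed with probability at least $1-\delta/2$.

The laws in step 3 can be sampled, and evaluated by (1). We estimate their distances using
$$\|P-Q\|=\mathbb E_{y\sim P}\big(1-Q(y)/P(y)\big)_+.$$
Each branch is evaluated once per training run and its value is stored. By Hoeffding's inequality, polynomial time suffices for failure probability $\delta/(2k8^m)$ per branch. So all estimates are within $a$ with probability at least $1-\delta/2$. Assume both events.

The function $(R,c)\mapsto\|R\hat P^\sigma-\hat P_c^{d\sigma}\|$ takes values in $[0,1]$ and is 1-Lipschitz in $R$. Hence $|\hat\Lambda-\Lambda|\le\omega+a\le2a$.

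If $\tau$ is accepted, (3) bounds its error by
$$a+(m-1)\Big(\frac{\epsilon}{2m}+2a\Big)\le\epsilon.$$
This proves (a).

If $\tau$ is rejected, one of its branches has $\Lambda>\epsilon/(2m)-2a\ge\epsilon/(4m)$. By (4), some branch $B$ of $\tau$ has $\Delta(B)+\kappa>\epsilon/(8m^2)=2\alpha$. Thus $\Delta(B)\ge\alpha$, whereas $\Delta(U)\le a$. For the random pair $(h,h')$ of Section 3.1, it follows that

$$\Pr[\operatorname{dist}_B(h,h')\ge\alpha/2]\ge\alpha/2,\qquad\Pr[\operatorname{dist}_U(h,h')\ge\theta]\le a/\theta=\alpha/4.$$

So there are states $h,h'$ with $\operatorname{dist}_U(h,h')<\theta$ and $\operatorname{dist}_B(h,h')\ge\alpha/2=k\theta$.

Let $\Gamma_U$ be the graph on the true states that joins two states when their $\operatorname{dist}_U$ is below $\theta$. The new probe $U'$ contains $U$, so $\Gamma_{U'}$ is a subgraph of $\Gamma_U$. The states $h,h'$ are adjacent in $\Gamma_U$. They are disconnected in $\Gamma_{U'}$, because a path between them would give $\operatorname{dist}_{U'}(h,h')<k\theta$, although $U'$ contains $B$.

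Every rejection therefore increases the number of connected components. That number starts at 1 and cannot exceed $k$, which proves (b). □

The clock construction extends Theorem 3.5 to all direction-free models, with $km$ in place of $k$.

**Corollary 3.6.** *For stationary models, and for arbitrary direction-free models, the following hold with probability at least $1-\delta$.*

*(a) With $\operatorname{poly}(m,k,n,1/\epsilon,1/\delta)$ words on adaptively chosen shapes, and $2^{O(m)}$ times as much computation, one obtains a model that is $\epsilon$-accurate on all of $\mathcal T(m)$.*

*(b) Given also samples from any distribution on $\mathcal T(m)$, polynomial time suffices to obtain a model that is $\epsilon$-accurate on a $1-\epsilon$ fraction of that distribution.*

*Proof.* For (a), present every shape, restarting the list after each rejection, until one model accepts them all.

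For (b), run the algorithm with confidence parameter $\delta/2$. Let $k'$ be $k$ or $km$ as appropriate. Stop when one model accepts $\lceil\epsilon^{-1}\ln(2k'/\delta)\rceil$ fresh random shapes. A model that is inaccurate on more than an $\epsilon$ fraction meets no such shape with probability at most $\delta/(2k')$. There are at most $k'$ models. □

## 4 Lower bounds

We now show that fixed treebanks cannot do substantially better. The learner may use unlimited computation and may output any family of distributions.

### 4.1 Direction-free models

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$ and all $3\le r\le\log_2(m+1)$. Suppose a learner with a fixed treebank of at most $W$ words is $1/3$-accurate on all of $\mathcal T(m,r)$, with probability at least $2/3$, for every stationary direction-free model with $n=3$ and $k\le8m^{1/4}$. Then $W\ge m^{cr}$. In particular, $\mathcal T(m)$ requires $m^{\Omega(\log m)}$ words.*

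Fix $\ell\ge2$, a set $S\subseteq\{0,\dots,\ell-2\}$ with $0\in S$, and a secret bit $z$. A state of the model $M_{S,z}$ is a tuple $(t,b,u,i)$, consisting of a phase $t\in\{0,\dots,\ell\}$ and three bits. A child of this state has phase $t+1\bmod(\ell+1)$, fresh uniform bits $u'$ and $i'$, and

$$b'=\begin{cases}z&t=\ell,\\ u\oplus(i'b)&t\in S,\\ b&\text{otherwise.}\end{cases}$$

A state emits $\#$ if $t=0$, emits $b$ if $t=\ell$, and emits $i$ otherwise. Thus a node with phase in $S$ splits its bit into two shares. Each child receives one share and announces which.

At the root, $t$, $u$ and $i$ are independent and uniform. The bit $b$ is $z$ if $t=0$, and is independent and uniform otherwise. Since $0\in S$, this distribution is stationary. There are $8(\ell+1)$ states.

Let $B_S$ be the shape of height $\ell$ in which a node at depth $t<\ell$ has two children if $t\in S$, and one child otherwise. A treebank *exposes* $S$ if the subtree at one of its nodes contains $B_S$.

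**Lemma 4.2.** *If a treebank does not expose $S$, its words have the same law under $M_{S,0}$ and $M_{S,1}$.*

*Proof.* Condition on the root phases, which determine all phases. Cut every edge entering phase 0. The pieces are independent, and a piece whose root has nonzero phase does not involve $z$.

For a node $v$ of phase $t$, let $Y_v$ be the words at $v$ and its descendants within its piece. Call $v$ *complete* if its subtree contains the part of $B_S$ rooted at a node of depth $t$. We claim that if $v$ is incomplete, the law of $Y_v$ given $(b_v,i_v)$ does not depend on $b_v$.

Use downward induction on $t$. Nodes of phase $\ell$ are complete, so let $t<\ell$. The word at $v$ does not involve $b_v$. For an incomplete child $w$, the induction hypothesis shows that $Y_w$ is independent of $(b_v,u_v)$, since $i_w$ is fresh.

If $t\notin S$, every child is incomplete and the claim follows. If $t\in S$, at most one child $w$ is complete. Its pair $(b_w,i_w)=(u_v\oplus(i_wb_v),\,i_w)$ is uniform for either value of $b_v$, and the words below the other children are independent of $u_v$. The claim follows again.

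Every node of phase 0 is incomplete by hypothesis. Applying the claim there, with $b_v=z$, proves the lemma. □

The next count is a version for trees of the order-shattering argument of Anstee et al. (2002).

**Lemma 4.3.** *A treebank with $W$ words exposes at most $W$ sets.*

*Proof.* Define $B_S$ as above for every $S\subseteq\{0,\dots,\ell-1\}$. We show that the number of these shapes contained in a tree is at most its number of nodes at depth $\ell$. This is clear for $\ell=0$.

For $\ell>0$, let $F_j$ be the corresponding family for the $j$-th child and height $\ell-1$, regarded as subsets of $\{1,\dots,\ell-1\}$. For such a subset $S$, the tree contains $B_S$ only if $S$ lies in some $F_j$. It contains $B_{S\cup\{0\}}$ only if $S$ lies in at least two of them. The total count is therefore at most $\sum_j|F_j|$, and induction applies.

Now sum over all nodes of the treebank. Each node has at most one ancestor at distance $\ell$, so the sum is at most $W$. □

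**Lemma 4.4.** *Let $s=|S|$. There is a shape $\tau_S$ with at most $(\ell+1)^25^s$ nodes and Strahler number $s+1$ on which $M_{S,0}$ and $M_{S,1}$ are at distance at least $7/8$.*

*Proof.* Define $A_S$ like $B_S$, with five children in place of two. Form $\tau_S$ by gluing a copy of $A_S$ to each node of a path with $\ell+1$ nodes. The size bound is immediate. The root of $A_S$ has five children of Strahler number $s$, so every node of the path has Strahler number $s+1$.

Exactly one node of the path has phase 0, and its word $\#$ identifies it. Decode the bits $b$ in its copy of $A_S$ from the leaves upward. A leaf displays its bit. A node with one child has the same bit as that child. At a node with five children, find two decoded children that display different values of $i$, and take the exclusive or of their bits.

This procedure may fail, but it never returns a wrong bit. Whether a child is decoded depends only on the bits $i$ strictly below it. So if each child fails with probability at most $1/8$, a node with five children fails with probability at most $2(9/16)^5<1/8$. By induction, we recover $z$ with probability at least $7/8$. □

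*Proof of Theorem 4.1.* Put $\ell+1=\lfloor m^{1/4}\rfloor$ and $s=\min\{r-1,\lfloor\frac12\log_5m\rfloor\}$. Let $\mathcal S$ be the family of allowed sets $S$ of size $s$. Every $\tau_S$ with $S\in\mathcal S$ belongs to $\mathcal T(m,r)$.

Draw $S\in\mathcal S$ and $z$ uniformly. By Lemma 4.4, a $1/3$-accurate estimate on $\tau_S$, together with $S$, determines $z$. By Lemma 4.3, $S$ is exposed with probability at most $W/|\mathcal S|$. When it is not exposed, Lemma 4.2 shows that $z$ is guessed correctly with probability $1/2$. Therefore

$$\frac23\le\frac12+\frac{W}{2|\mathcal S|}.\tag{5}$$

For large $m$, this gives

$$W\ge\frac13\binom{\ell-2}{s-1}\ge\frac13\Big(\frac{\ell-2}{s-1}\Big)^{s-1}\ge\frac13m^{(s-1)/5}.$$

Finally, $s-1=\Omega(r)$ throughout the stated range of $r$. □

### 4.2 Left and right transitions

**Theorem 4.5.** *Let $m\ge9$. Suppose a learner with a fixed treebank of at most $W$ words is $\epsilon$-accurate on all of $\mathcal T(m)$, with probability at least $2/3$, for every stationary two-direction model with $n=3$ and $k\le2m$. If $\epsilon=1/(3m)$, then $W\ge2^{m-1}/3$. If $\epsilon=1/3$, then $W\ge2^{\lfloor\sqrt m\rfloor-1}/3$.*

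*Proof.* Fix $\ell\ge2$, a string $w_0\cdots w_{\ell-1}\in\{L,R\}^\ell$, and a bit $z$. States are pairs $(t,b)$, with the phase $t$ advancing as before. A child keeps its parent's bit if $t<\ell$ and its direction is $w_t$. Otherwise it draws a fresh uniform bit. A state emits $b\oplus z$ at phase 0, emits $b$ at phase $\ell$, and emits $\#$ otherwise. The uniform distribution is stationary for both directions, and we use it at the root.

A treebank with $W$ words has downward paths spelling at most $W$ strings of length $\ell$, since such a path is determined by its last node. Suppose none spells $w$. Condition on the phases and cut every edge along which the bit is redrawn. Each piece carries an independent uniform bit. A piece with a node of phase 0 has just one such node and has none of phase $\ell$. So $z$ is added only to uniform bits that are displayed nowhere else, and the data are independent of $z$.

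Now consider the path spelling $w$. Its root has phase 0 exactly when the first word is a bit and the second is $\#$. This has probability $1/(\ell+1)$, and the first and last words then have exclusive or $z$. The two models are thus at distance at least $1/(\ell+1)$ on this path. Gluing a copy of the path to each node of another path with $\ell+1$ nodes gives distance 1, using $(\ell+1)^2$ nodes.

Take $\ell=m-1$ in the first case and $\ell=\lfloor\sqrt m\rfloor-1$ in the second. The argument for (5), applied to the $2^\ell$ strings, gives both bounds. □

With two directions, stationarity cannot simply be dropped from Corollary 3.6(a). Consider a model that starts in a fixed state, advances along a secret string of length $m-1$, and enters an absorbing state after any wrong direction. Let it emit $z$ at the end of the string and $\#$ everywhere else. A learner sees only $\#$ until it tries that string, so even an adaptive learner needs $\Omega(2^m)$ words.

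## 5 Discussion and Future Work

Accuracy on all topologies gives a parsing guarantee. Fix any prior over trees with at most $m$ words and their word orders. The true and learned joint laws of tree and sentence then differ by at most $\epsilon$. For any loss in $[0,1]$, the Bayes parser of the learned model is consequently within $2\epsilon$ of optimal. The prior may be chosen after training. The learned parameters are nonnegative and normalized, so ordinary inference procedures apply to them.

The upper bounds use designed trees with very many dependents per head, and the polynomials are large. They are not guarantees for existing treebanks. They also concern total variation, which is weaker than the relative error per sentence considered by Dhillon et al. The lower bounds use a number of states that grows with $m$.

We leave open the exact cost of fixed treebanks when $k$ is much smaller than $m$. We also do not know whether, in the direction-free case, the exhaustive search in Corollary 3.6(a) can be replaced by a polynomial time procedure.

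## 6 Conclusion

Without spectral assumptions, tying parameters does not make generalization across topologies free. A treebank fixed in advance needs quasi-polynomially many words in the worst case for direction-free models, and exponentially many for stationary models with two directions. Both bounds are tight up to a constant in the exponent. In either setting, a learner that chooses shapes in rounds needs only polynomially many words and can certify its accuracy on any given tree in polynomial time.

## 7 Appendix

This appendix proves Lemmas 3.1–3.3. The true model is stationary throughout. We use the following elementary bound twice: after $J$ independent draws from $\pi$, the expected mass of the unseen states is

$$\sum_h\pi(h)(1-\pi(h))^J\le k/J.\tag{6}$$

### 7.1 A list of candidate distributions

We use the standard guarantee for projected stochastic gradient descent with averaging (Shalev-Shwartz and Ben-David, 2014, Chapter 14). For a convex loss on a closed convex set of diameter $A$, with stochastic gradients of norm at most $G$, the expected excess risk after $N$ samples is at most $AG/\sqrt N$.

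**Lemma 7.1.** *For every $U$ and $0<\eta<1$, a fixed treebank and running time of size $\operatorname{poly}(|U|,k,n,1/\eta)$ yield distributions $Q_1,\dots,Q_J$ on the non-root words of $U$, each evaluable in polynomial time, such that*

$$\mathbb E\sum_h\pi(h)\min_j\|P_h^U-Q_j\|\le\eta.$$

*Proof.* Set

$$\gamma=\frac{\eta^2}{2|U|},\qquad H=|U|\ln\frac n\gamma,\qquad J=\Big\lceil\frac{kH}\gamma\Big\rceil,\qquad N=\Big\lceil\frac{4n^2J^3}{\gamma^4}\Big\rceil.$$

Working upward, we build a list $Q_{v,1},\dots,Q_{v,J}$ for every subtree $U_v$. At a leaf, each entry is the trivial distribution. Write

$$f_v(h)=\min_j\mathrm{KL}(P_h^{U_v}\,\|\,Q_{v,j}),\qquad\bar f_v=\sum_h\pi(h)f_v(h).$$

At an internal node $v$, draw $J$ fresh samples on the shape glued from $N$ copies of $U_v$. Consider sample $j$, and condition on its root state $h$ and on the lists already built. For each child $w$ of $v$, with direction $d$, this sample supplies $N$ independent draws from $P_h^{dU_w}$.

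For a probability vector $\lambda$ on $[n]\times[J]$, define

$$Q_\lambda(x,y)=\sum_i\Big((1-\gamma)\lambda(x,i)+\frac{\gamma}{nJ}\Big)Q_{w,i}(y).$$

The loss $-\ln Q_\lambda(x,y)$ is convex in $\lambda$. Its gradient has at most $J$ nonzero entries, each of magnitude at most $nJ/\gamma$. The simplex has diameter below 2. Gradient descent therefore returns a vector $\hat\lambda$ with expected excess risk at most $2nJ^{3/2}/(\gamma\sqrt N)\le\gamma$.

Let $i(g)$ attain the minimum in $f_w(g)$, and put
$$\lambda^*(x,i)=\sum_{g:\,i(g)=i}K_d(x,g\mid h).$$
Then
$$Q_{\lambda^*}(x,y)\ge(1-\gamma)\sum_gK_d(x,g\mid h)\,Q_{w,i(g)}(y).$$
Joint convexity of KL, together with $-\ln(1-\gamma)\le2\gamma$, now gives

$$\mathbb E\,\mathrm{KL}(P_h^{dU_w}\,\|\,Q_{\hat\lambda})\le\sum_{x,g}K_d(x,g\mid h)f_w(g)+3\gamma.\tag{7}$$

Let $Q_{v,j}$ be the product of the fitted distributions over the children of $v$. By (1), its divergence from $P_h^{U_v}$ is the sum of their divergences. By induction, every outcome has probability at least $(\gamma/n)^{|U_v|-1}$ under $Q_{v,j}$. Hence $f_v\le H$ always.

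For a state that occurs among the $J$ roots, apply (7) to its first occurrence. For any other state, use the bound $H$. Averaging over $\pi$, and using stationarity and (6), we obtain

$$\mathbb E\bar f_v\le\sum_{w\text{ child of }v}(\mathbb E\bar f_w+3\gamma)+\frac{kH}J.$$

Thus $\mathbb E\bar f_{\rm root}\le4\gamma|U|=2\eta^2$. The inequalities of Pinsker and Jensen give the stated bound. All entries of all lists can be evaluated on a given outcome in one upward pass. □

### 7.2 Proof of Lemma 3.1

Apply Lemma 7.1 with $\eta=a/20$, and let $f(h)=\min_j\|P_h^U-Q_j\|$. Use the Scheffé sets $A_{ij}=\{y:Q_i(y)>Q_j(y)\}$ (Devroye and Lugosi, 2001) to define the signature

$$\varphi(h)=\big(P_h^U(A_{ij})\big)_{i,j}.$$

If $Q_i$ and $Q_j$ are the closest candidates for $h$ and $h'$, then $\|Q_i-Q_j\|=Q_i(A_{ij})-Q_j(A_{ij})$. The triangle inequality gives

$$\operatorname{dist}_U(h,h')\le|\varphi(h)-\varphi(h')|_\infty+2f(h)+2f(h').\tag{8}$$

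Let $J'=\lceil k/\eta\rceil$. Form $V$ by gluing $O(\eta^{-2}\ln(JJ'/\eta))$ copies of $U$. By Hoeffding's inequality, the empirical signature computed from these copies is within $\eta$ of $\varphi(h)$ in every coordinate, except with probability $\eta/J'$. Call it *accurate* when this holds.

Draw $J'$ samples on $V$ and scan their empirical signatures. Keep a signature as a center if it is more than $2\eta$ from all earlier centers in the maximum norm and fewer than $k$ centers have been kept. The classifier returns the index $c$ of the center $\mu_c$ nearest to a node's empirical signature.

With probability at least $1-\eta$, all $J'$ signatures are accurate. Signatures more than $2\eta$ apart then come from different states, so the limit of $k$ centers excludes nothing. Every state $h$ seen among these samples has a center within $3\eta$ of $\varphi(h)$. A new node in such a state, if its signature is accurate, is assigned a center within $5\eta$ of $\varphi(h)$.

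There are three exceptions: an inaccurate training signature, an unseen state, and an inaccurate new signature. Each has probability at most $\eta$, using (6) for the second. All signature distances are at most 1, so

$$\mathbb E\,|\varphi(h)-\mu_c|_\infty\le8\eta.$$

The same bound holds for $h'$. By (8), $\mathbb E\Delta(U)\le16\eta+4\eta=a$. □

### 7.3 Proof of Lemma 3.2

The average of $J$ independent, identically distributed random probability vectors on $q$ points has expected distance at most $\frac12\sqrt{q/J}$ from its mean. Indeed, each coordinate of such a vector has variance at most its mean, and Cauchy–Schwarz applies.

Condition on the classifier. This fact bounds the expected errors of $\hat\rho$, of the empirical law of $(h_i,c_i)$, and of each $\hat R_i^d$.

It also applies to the vectors $\mathbf 1[c_i=c]\,\hat R_i^d(x,c')$. Their mean is $\Pr[c]\,\bar K_d(x,c'\mid c)$, because the root's class and its further children are independent given its state. By the triangle inequality, $\mathbb E_c\|\hat K_d(\cdot\mid c)-\bar K_d(\cdot\mid c)\|$ is at most twice the error of their average.

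Polynomial values of $J$ and $N$ therefore make $\mathbb E\kappa$ and $\mathbb E\omega$ at most $a\beta/3$. Apply Lemma 3.1 with accuracy $a\beta/3$, and then Markov's inequality. Every shape used is determined by $U,k,n,a,\beta$, so the treebank is fixed. □

### 7.4 Proof of Lemma 3.3

Let $\mathcal E(\sigma)=\mathbb E\|P_h^\sigma-\hat P_c^\sigma\|$, which is zero for a single node. If $\sigma$ is glued from branches $d_i\sigma_i$, the product formula in (1) gives

$$\mathcal E(\sigma)\le\sum_i\mathcal E(d_i\sigma_i).\tag{9}$$

The laws $P_h^{d\sigma}$ and $R_h^d\hat P^\sigma$ are mixtures over $(x,g,c')$ with the same weights $K_d(x,g\mid h)C(c'\mid g)$. Below the child, their components are $P_g^\sigma$ and $\hat P_{c'}^\sigma$ respectively. By stationarity, $(g,c')$ has the law of $(h,c)$ when $h\sim\pi$. Convexity gives

$$\mathbb E\,\|P_h^{d\sigma}-R_h^d\hat P^\sigma\|\le\mathcal E(\sigma).\tag{10}$$

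The triangle inequality then yields

$$\mathcal E(d\sigma)\le\mathcal E(\sigma)+\Lambda(d\sigma),\qquad\Lambda(d\sigma)\le\mathcal E(\sigma)+\mathcal E(d\sigma).\tag{11}$$

Next, pass through the four laws

$$P_h^{d\sigma},\qquad\mathbb E[P_{h'}^{d\sigma}\mid c],\qquad\bar K_d(\cdot\mid c)\hat P^\sigma,\qquad\hat K_d(\cdot\mid c)\hat P^\sigma=\hat P_c^{d\sigma}.$$

The expected distance between the first two is at most $\Delta(d\sigma)$, by convexity. Between the middle two it is at most $\mathcal E(\sigma)$, by convexity and (10). Between the last two it is at most $\kappa$. Hence

$$\mathcal E(d\sigma)\le\mathcal E(\sigma)+\Delta(d\sigma)+\kappa.\tag{12}$$

Induction using (9), with (12) or with the first part of (11), gives

$$\mathcal E(\tau)\le\sum_{e\in\tau}\big(\Delta(\tau_e)+\kappa\big),\qquad\mathcal E(\tau)\le\sum_{e\in\tau}\Lambda(\tau_e).\tag{13}$$

At the root,
$$p_\tau(x,y)=\sum_{h,c}\rho(x,h)C(c\mid h)P_h^\tau(y).$$
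Replacing $P_h^\tau$ by $\hat P_c^\tau$ costs at most $\mathcal E(\tau)$, and then replacing $\bar\rho$ by $\hat\rho$ costs at most $\kappa$. Together with (13), this proves (2) and (3). The second part of (11) and the first part of (13) prove (4). □
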